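\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[A short proof of homogenization for queues]{A short proof of homogenization for infinite server queues with bounded, fast oscillating arrival rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study an initially empty infinite server queue whose arrivals, given a random environment $Z$, are Poisson with rate $\la(s)\psi(Z_{s/\ep})$. Service times are conditionally independent, with a law that depends only on the arrival time. Under regularity and ergodicity conditions, a theorem of Liu, Honnappa, Tindel and Yip states that for almost every environment the number of busy servers converges in Skorokhod space, as $\ep\to0$, to that of an $M_t/G_t/\infty$ queue. We give a short proof by conditioning on the number of arrivals, with no tightness argument. It requires only that $\la$ and $\psi$ be bounded and measurable and that the time averages of $\psi(Z)$ converge almost surely to a constant. It gives convergence of the expectation of every bounded measurable functional of the path on a finite time interval.
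\end{abstract}

\maketitle

\section{Introduction}

Traffic in a service system often varies on two time scales at once: a predictable daily profile is overlaid with rapid random fluctuations. One would like to replace these fluctuations by their average. Liu, Honnappa, Tindel and Yip~\cite{LHTY} studied this approximation for an initially empty infinite server queue. In their model, given an ergodic environment $Z$, jobs arrive according to a Poisson process with rate
\begin{equation}\label{eq:rate}
a_\ep(s)=\la(s)\,\psi(Z_{s/\ep}),\qquad s\ge0,\quad \ep>0,
\end{equation}
and a job arriving at time $s$ independently draws its service time from a law $\nu(s,\cdot)$. Let $N^\ep(t)$ be the number of busy servers at time $t$. Let $N(t)$ be the same quantity for the deterministic rate $\bar\psi\la(s)$, where $\bar\psi$ is the long run average of $\psi(Z)$. The main result of that paper, \cite[Theorem 4.6]{LHTY}, says that conditionally on $Z$, for almost every $Z$,
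\begin{equation}\label{eq:weak}
N^\ep\xrightarrow{(\dd)}N\quad\text{in the Skorokhod space on }[0,T],\quad\text{as }\ep\to0 .
\end{equation}
Its assumptions are a polynomial rate in the ergodic theorem, boundedness and regularity of $\la$ and $\psi$, and tail and Lipschitz bounds on $\nu$. The argument first finds the limit of the mean of $N^\ep(t)$ by integration by parts. It then treats the finite dimensional distributions through Laplace transforms and a partition of the quadrant, and it ends with a tightness criterion.

The aim of this note is to replace these three stages by one computation. For a bounded measurable functional $\Phi$ of the path on $[0,T]$, conditioning on the number of arrivals gives
\[
\E\big[\Phi(N^\ep)\,\big|\,Z\big]
=e^{-\int_0^Ta_\ep}\sum_{n\ge0}\frac1{n!}\int_{[0,T]^n}g_n(s)\,a_\ep(s_1)\cdots a_\ep(s_n)\,\dd s .
\]
The service mechanism and the functional $\Phi$ enter only through the bounded functions $g_n$, and \emph{these functions do not depend on $\ep$}. Each oscillating factor $a_\ep(s_i)$ has an integration variable of its own, so in the limit it may be replaced by its average. Dominated convergence for the series then finishes the proof.

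Since no continuity is used, the argument proves more than \eqref{eq:weak}. Theorem~\ref{thm:main} assumes only that $\la,\psi$ are bounded and measurable and that the time averages of $\psi(Z)$ converge almost surely to $\bar\psi$. The kernel $\nu$ is arbitrary. The conclusion is that, for almost every $Z$, the conditional law of $N^\ep$ on $[0,T]$ converges \emph{setwise}, that is, on every Borel set of paths.

Apart from~\cite{LHTY}, the closest work is that of Zheng, Honnappa and Glynn~\cite{ZHG}. Their Theorem~1 obtains a weak Poisson limit for rapidly fluctuating arrivals from the convergence of compensators, a method that goes back to Brown~\cite{Br}. They transfer this limit to queues by the continuous mapping theorem. To reach \eqref{eq:weak} along that route, one still has to handle the dependence of the service times on the arrival times, and to prove that the queue map is almost surely continuous. Their Theorem~2 shows that the arrival processes typically do not converge in total variation. Its proof combines the Poisson likelihood ratio, which is another form of the series above, with dominated convergence. Our observation is that this density, when tested against one fixed functional, already yields the whole limit theorem.

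The ingredients themselves are classical. The series is the expansion of a Poisson process in its Janossy densities~\cite{DVJ,LP}. The averaging step is the usual criterion for weak-$*$ convergence in $L^\infty$, proved in the same way as the Riemann--Lebesgue lemma. Testing point processes against bounded measurable local functionals is familiar from the theory of Gibbs measures; see for instance~\cite{GZ}. For other scaling regimes of infinite server queues in a random environment, which we do not treat, see~\cite{HvLM,LHTY2}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:law} proves the series formula and the averaging step, and Section~\ref{sec:hom} combines them. Section~\ref{sec:gen} treats rates that are not of product form and discusses the limits of the method.

\section{Notation and Queueing Model}\label{sec:model}

\subsection{The random environment}
Let $Z=\{Z_u;\,u\ge0\}$ be a jointly measurable $\R^d$-valued process on a probability space $(\Omega,\mathcal F,\PP)$.

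\begin{hypothesis}\label{hyp:env}
The functions $\la:\R_+\to[0,K]$ and $\psi:\R^d\to[0,K]$ are Borel, where $K<\infty$. There is a constant $\bar\psi$ such that the event
\[
\Omega_0=\Big\{\lim_{t\to\infty}\frac1t\int_0^t\psi(Z_u)\,\dd u=\bar\psi\Big\}
\]
has probability one.
\end{hypothesis}

Note that $\bar\psi\in[0,K]$. We define $a_\ep$ by \eqref{eq:rate} for $\ep>0$, and we put $a_0(s)=\bar\psi\la(s)$.

\subsection{The state of the queue}
Fix a probability kernel $\nu$ from $\R_+$ to $\R_+$. The following description specifies, for each path of $Z$ and each $\ep\ge0$, the law of the queue given that path. This is called the quenched law, and we write $\PP_Z$ and $\E_Z$ for the corresponding probability and expectation.

\begin{hypothesis}\label{hyp:queue}
Under $\PP_Z$, the arrival times $\Gamma^\ep_1<\Gamma^\ep_2<\cdots$ are the points of a Poisson process on $\R_+$ with rate $a_\ep$. Given the arrival times, the service times $L^\ep_k$ are independent, and $L_k^\ep$ has law $\nu(\Gamma^\ep_k,\cdot)$.
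\end{hypothesis}

The number of busy servers is
\begin{equation}\label{eq:N}
N^\ep(t)=\sum_k\one_{\{\Gamma_k^\ep\le t<\Gamma_k^\ep+L_k^\ep\}} .
\end{equation}
The process $N:=N^0$ is the state of the $M_t/G_t/\infty$ queue with arrival rate $\bar\psi\la$ and service kernel $\nu$. Its law does not depend on $Z$.

For $T>0$, we regard $N^\ep$ as an element of the space $D_T$ of c\`adl\`ag functions $[0,T]\to\R_+$, with Skorokhod's $J_1$ topology. The only fact we need about this space is that its Borel $\sigma$-field is generated by the evaluations $f\mapsto f(t)$, $t\in[0,T]$; see \cite[Theorem 12.5]{Bi}.

\begin{remark}\label{rem:compare}
This setting contains that of \cite[Theorem 4.6]{LHTY}. There $\la$ and $\psi$ are bounded and continuous, and almost surely
\[
\Big|\frac1t\int_0^t\psi(Z_u)\,\dd u-\bar\psi\Big|\le \frac{C(\omega)}{(1+t)^{\kappa}},\qquad \bar\psi=\int_{\R^d}\psi\,\dd\pi,
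\]
where $\kappa>0$ and $\pi$ is the invariant law of $Z$. Hence Hypothesis~\ref{hyp:env} holds. The conditions on $\nu$ in \cite[Hypothesis 2.5]{LHTY} will not be needed. In~\cite{LHTY} the sum \eqref{eq:N} is written with $\Gamma_k^\ep<t$. Formula \eqref{eq:N} is the right-continuous version of that process, which is the one lying in $D_T$, and the two differ only at arrival instants.
\end{remark}

\section{Analysis of the Quenched Law}\label{sec:law}

In this section $T>0$ is fixed. We first write the law of $N^\ep$ as a series, and then show how to pass to the limit in a single term.

\subsection{A series for the law of $N^\ep$}
Let $\Phi:D_T\to\R$ be bounded and Borel. Put $g_0=\Phi(0)$, and for $n\ge1$ and $s=(s_1,\dots,s_n)\in[0,T]^n$ put
\begin{equation}\label{eq:g}
g_n(s)=\int_{\R_+^n}\Phi\Big(\sum_{i=1}^n\one_{[s_i,\,s_i+r_i)}\Big)\,\nu(s_1,\dd r_1)\cdots\nu(s_n,\dd r_n),
\end{equation}
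where the indicators are restricted to $[0,T]$. Thus $g_n(s)$ is the mean value of $\Phi$ when the jobs arrive at the prescribed times $s_1,\dots,s_n$. The path in \eqref{eq:g} is a Borel function of $(s,r)$, because each of its evaluations is. Therefore $g_n$ is Borel. It is also symmetric, and $|g_n|\le\|\Phi\|_\infty$.

\begin{proposition}\label{prop:series}
Assume Hypotheses~\ref{hyp:env} and~\ref{hyp:queue}, and set $\Lambda_\ep=\int_0^Ta_\ep(s)\,\dd s$. For every $\ep\ge0$,
\begin{equation}\label{eq:series}
\E_Z[\Phi(N^\ep)]=e^{-\Lambda_\ep}\sum_{n=0}^\infty\frac1{n!}\int_{[0,T]^n}g_n(s)\prod_{i=1}^na_\ep(s_i)\,\dd s,
\end{equation}
where the term $n=0$ of the sum is $g_0$.
\end{proposition}

\begin{proof}
If $\Lambda_\ep=0$, both sides equal $\Phi(0)$. Otherwise we use the standard description of a Poisson process on $[0,T]$ (see \cite[Chapter 3]{LP}). The number $J$ of arrivals is Poisson with mean $\Lambda_\ep$. Given $J=n$, the arrival times are distributed as the increasing rearrangement of $n$ independent variables with density $a_\ep/\Lambda_\ep$.

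By Hypothesis~\ref{hyp:queue}, the conditional mean of $\Phi(N^\ep)$ given the arrival times is $g_J(\Gamma_1^\ep,\dots,\Gamma_J^\ep)$. As $g_n$ is symmetric, the rearrangement does not affect its value. Hence
\[
\E_Z[\Phi(N^\ep)]=\sum_{n=0}^\infty e^{-\Lambda_\ep}\frac{\Lambda_\ep^n}{n!}\int_{[0,T]^n}g_n(s)\prod_{i=1}^n\frac{a_\ep(s_i)}{\Lambda_\ep}\,\dd s,
\]
which is \eqref{eq:series}.
\end{proof}

\subsection{Limit for oscillatory integrals}
The averaging step is deterministic.

\begin{proposition}\label{prop:average}
Let $b_\ep:[0,T]\to[0,K]$, $\ep\ge0$, be Borel functions such that $\int_0^tb_\ep\to\int_0^tb_0$ as $\ep\to0$, for every $t\in[0,T]$. Then for every $n\ge1$ and every $g\in L^1([0,T]^n)$,
\[
I_\ep(g):=\int_{[0,T]^n}g(s)\prod_{i=1}^nb_\ep(s_i)\,\dd s\ \longrightarrow\ I_0(g)\qquad\text{as }\ep\to0 .
\]
\end{proposition}

\begin{proof}
If $h$ is the indicator of a box $\prod_i(u_i,v_i]\subset[0,T]^n$, then $I_\ep(h)=\prod_i\int_{u_i}^{v_i}b_\ep$, which tends to $I_0(h)$ by assumption. By linearity, $I_\ep(h)\to I_0(h)$ for every finite linear combination $h$ of such indicators. Moreover $|I_\ep(g)-I_\ep(h)|\le K^n\|g-h\|_{L^1}$ for all $\ep\ge0$, so
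\[
\limsup_{\ep\to0}|I_\ep(g)-I_0(g)|\le2K^n\|g-h\|_{L^1}.
\]
These step functions $h$ are dense in $L^1([0,T]^n)$, so the right side can be made arbitrarily small.
\end{proof}

\section{The Homogenized Queue}\label{sec:hom}

\subsection{Convergence of the state process}
We can now prove the main result. By Remark~\ref{rem:compare}, it contains \cite[Theorem 4.6]{LHTY}.

\begin{theorem}\label{thm:main}
Assume Hypotheses~\ref{hyp:env} and~\ref{hyp:queue}. On the almost sure event $\Omega_0$, for every $T>0$ and every bounded Borel function $\Phi:D_T\to\R$,
\begin{equation}\label{eq:main}
\lim_{\ep\to0}\E_Z[\Phi(N^\ep)]=\E[\Phi(N)] .
\end{equation}
In particular, for almost every environment, $N^\ep$ converges in distribution to $N$ in $D_T$ under $\PP_Z$.
\end{theorem}

\begin{proof}
Fix an environment in $\Omega_0$. For every $t>0$,
\begin{equation}\label{eq:scale}
\int_0^t\psi(Z_{s/\ep})\,\dd s=t\cdot\frac{\ep}{t}\int_0^{t/\ep}\psi(Z_u)\,\dd u\ \longrightarrow\ t\bar\psi .
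\end{equation}
So Proposition~\ref{prop:average} applies with $b_\ep(s)=\psi(Z_{s/\ep})$ and $b_0=\bar\psi$. Taking $n=1$ and $g=\la$ gives $\Lambda_\ep\to\Lambda_0$. Taking $g(s)=g_n(s)\la(s_1)\cdots\la(s_n)$ shows that the $n$th term of the sum in \eqref{eq:series} converges to its value at $\ep=0$. That term is bounded in absolute value by $\|\Phi\|_\infty(K^2T)^n/n!$, which is summable and independent of $\ep$. By dominated convergence, the right side of \eqref{eq:series} tends to its value at $\ep=0$, which is $\E[\Phi(N)]$. This proves \eqref{eq:main}. Convergence in distribution is the special case of bounded continuous $\Phi$.
\end{proof}

\begin{remark}
Taking expectations in \eqref{eq:main} and using bounded convergence gives the annealed statement $\E[\Phi(N^\ep)]\to\E[\Phi(N)]$ for the same functionals.
\end{remark}

\begin{remark}
A proof through tightness has to control jumps that occur close together. Convergence of the finite dimensional distributions and unit jump sizes, which are the conditions listed in \cite[Proposition 4.4]{LHTY}, do not by themselves do this for paths that move both up and down. For example, with $T=1$ and $j\ge5$, the deterministic paths
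\[
\one_{[1/4,\,1]}+\one_{[1/2+1/j,\ 1/2+2/j)}
\]
have unit jumps and converge pointwise to $\one_{[1/4,1]}$. They have no $J_1$-convergent subsequence, since their supremum is $2$. The proof above never meets this issue. It even allows simultaneous departures, as with $\nu(s,\cdot)=\delta_{\lceil s\rceil-s}$, which releases all jobs at the next integer time.
\end{remark}

\subsection{Input and storage processes}
Since \eqref{eq:main} holds for all bounded Borel $\Phi$, it passes to any measurable function of the path. We record this for the two processes considered in \cite[Section 4.3]{LHTY}. For $\ep\ge0$ and a fixed $c>0$, let
\[
A^\ep(t)=\int_0^tN^\ep(s)\,\dd s,\qquad
X^\ep(t)=\sup_{0\le s\le t}\big\{A^\ep(t)-A^\ep(s)-c(t-s)\big\}.
\]
Here $A^\ep$ is the accumulated input, and $X^\ep$ is the content of an initially empty buffer which receives this input and has draining capacity $c$. Both belong to the space $C_T$ of continuous functions on $[0,T]$ with the uniform norm.

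\begin{corollary}
Assume Hypotheses~\ref{hyp:env} and~\ref{hyp:queue}. On $\Omega_0$, for every Borel set $B\subset D_T\times C_T\times C_T$,
\[
\lim_{\ep\to0}\PP_Z\big((N^\ep,A^\ep,X^\ep)\in B\big)=\PP\big((N,A^0,X^0)\in B\big).
\]
\end{corollary}

\begin{proof}
We have $(N^\ep,A^\ep,X^\ep)=H(N^\ep)$ for a map $H$ on $D_T$ that does not depend on $\ep$. The integral is a limit of Riemann sums, and the supremum may be taken over rational $s$, so all evaluations of $H$ are Borel. Evaluations generate the Borel $\sigma$-fields of the separable spaces $D_T$ and $C_T$, hence $H$ is Borel. Apply \eqref{eq:main} to $\Phi=\one_B\circ H$.
\end{proof}

\section{Extension and Conclusions}\label{sec:gen}

\subsection{Rates without product form}
The same proof handles the rates $\Psi(s,Z_{s/\ep})$ of \cite[Section 5.1]{LHTY}. To check the assumption of Proposition~\ref{prop:average}, we freeze the slow variable, as is done there.

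\begin{theorem}
Let $\Psi:\R_+\times\R^d\to[0,K]$ be Borel, and suppose that
\[
w(\delta):=\sup\big\{|\Psi(s,z)-\Psi(s',z)|:\ |s-s'|\le\delta,\ z\in\R^d\big\}\longrightarrow0\quad\text{as }\delta\to0 .
\]
Let $\pi$ be a probability measure on $\R^d$ and put $\bar\Psi(s)=\int\Psi(s,z)\,\pi(\dd z)$. Suppose that for each rational $q\ge0$, almost surely $t^{-1}\int_0^t\Psi(q,Z_u)\,\dd u\to\bar\Psi(q)$ as $t\to\infty$. Assume Hypothesis~\ref{hyp:queue} with $a_\ep(s)=\Psi(s,Z_{s/\ep})$ for $\ep>0$ and $a_0=\bar\Psi$. Then, for almost every environment, \eqref{eq:main} holds for all $T>0$ and all bounded Borel $\Phi:D_T\to\R$.
\end{theorem}

\begin{proof}
Fix an environment for which the time averages converge for all rational $q\ge0$. Let $t>0$ and $j\ge1$, and write $q_j(s)=\lfloor js\rfloor/j$. The interval $[0,t]$ splits into finitely many intervals on which $q_j$ is a rational constant. The change of variables in \eqref{eq:scale}, used at the endpoints of each of them, gives
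\[
\lim_{\ep\to0}\int_0^t\Psi(q_j(s),Z_{s/\ep})\,\dd s=\int_0^t\bar\Psi(q_j(s))\,\dd s .
\]
Replacing $q_j(s)$ by $s$ changes each integral by at most $t\,w(1/j)$. Letting $j\to\infty$, we obtain $\int_0^ta_\ep\to\int_0^ta_0$.

The proof of \eqref{eq:series} did not use the product form of $a_\ep$, so that formula still holds. Its terms converge by Proposition~\ref{prop:average} with $b_\ep=a_\ep$ and $g=g_n$, and they are dominated by $\|\Phi\|_\infty(KT)^n/n!$. Since also $\Lambda_\ep\to\Lambda_0$, the limit \eqref{eq:main} follows.
\end{proof}

\subsection{Concluding remarks}
The proof rests on three features of the model. Given the environment, the arrivals are Poisson. Their rates are uniformly bounded, with convergent integrals. The rule that turns arrival times into a path does not depend on $\ep$. The assumption of infinitely many servers was used only to write down the functions $g_n$.

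The limit \eqref{eq:main} need not be uniform over $\|\Phi\|_\infty\le1$, in agreement with \cite[Theorem 2]{ZHG}. For an elementary example, take $T=1$, $\la=1$ and unit service times, so that nobody leaves during $[0,1]$. Let $\psi(Z_u)$ equal $2$ when $\lfloor u\rfloor$ is even and $0$ otherwise, so that $\bar\psi=1$. For $\ep=1/(2j)$, the set
\[
B_j=\big\{f\in D_1:\ f(2i\ep)=f((2i-1)\ep)\text{ for }i=1,\dots,j\big\}
\]
satisfies $\PP_Z(N^\ep\in B_j)=1$ and $\PP(N\in B_j)=e^{-1/2}$. Thus, under our hypotheses, setwise convergence cannot be strengthened to convergence in total variation.

Finally, the domination of the series requires a bounded expected number of arrivals in $[0,T]$. The argument therefore does not address the diffusion limits of~\cite{LHTY2}, in which the arrival rate grows as $\ep\to0$.

\end{document}
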